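\documentclass[twoside]{article}
\usepackage[margin=2.3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}{Proposition}[section]
\newtheorem{cor}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rem}{Remark}[section]
\def\RR{\mathbb{R}}
\def\ZZ{\mathbb{Z}}
\def\TT{\mathbb{T}}
\def\HH{\mathbb{H}}
\def\GG{\mathbb{G}}
\def\CC{\mathcal{C}}
\def\bx{\mathbf{x}}
\def\by{\mathbf{y}}
\def\bz{\mathbf{z}}
\def\bk{\mathbf{k}}
\def\bn{\mathbf{n}}
\def\bt{\mathbf{t}}
\def\bu{\mathbf{u}}
\DeclareMathOperator{\dist}{dist}

\title{A short proof of the Mhaskar--Poggio theorem\\ on training and generalization errors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Mhaskar and Poggio constructed a trigonometric polynomial that fits noisy scattered data on the torus exactly and approximates the target function nearly as well as possible, once its degree exceeds a fixed multiple of the reciprocal of the minimal separation. We give a short proof of their theorem, for the same operator and under the same hypotheses. The correction term in their construction turns out to be the convolution of a step function with a dilate of one fixed integrable function. This removes the need for Poisson summation, pointwise kernel estimates, counting of nodes, and summation over annuli. We also recover their interpolation results for networks, and show that their regularization theorem for shallow networks holds without any separation condition.
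\end{abstract}

\section{Introduction}\label{intro}

A model with more parameters than training samples can usually be made to fit the samples exactly. The question for approximation theory is what such a fit costs at the points that were not sampled. Mhaskar and Poggio \cite{MP} study this for regression on the torus, measuring the generalization error in the uniform norm. They take a filtered Fourier sum $\sigma_N(f)$ of the target function, with kernel $\Phi_N$, and correct its values at the training points $\bx_j$ by adding
\begin{equation}\label{Pdef}
P(\bx)=\sum_{j=1}^M a_j\Phi_N(\bx-\bx_j).
\end{equation}
Their main theorem \cite[Theorem~3.1]{MP} applies when $N$ is at least a constant divided by the minimal separation of the points. It says that the correction exists, is unique, and leaves a uniform error of the order of the noise plus the degree of approximation of $f$.

The proof in \cite[Propositions~5.1--5.3 and Lemma~5.1]{MP} rests on four steps.
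\begin{enumerate}
\item Poisson summation yields a pointwise decay estimate for $\Phi_N$.
\item A volume argument bounds the number of training points in every ball.
\item The decay estimate is summed over dyadic annuli, once against the counting measure of the points and once against Lebesgue measure.
\item The collocation matrix is inverted by diagonal dominance.
\end{enumerate}
Kunis and Potts \cite{KP} had followed the same plan to bound the eigenvalues of such matrices, and related arguments appear in \cite{CM,Eignet}. We know of no earlier proof of the theorem that proceeds differently.

In this paper, we dispense with the first three steps. We spread each coefficient $a_j$ over a cube of side $2/N$ centered at $\bx_j$, obtaining a step function $g$. Spreading multiplies the Fourier coefficients by a factor that has no zeros on the spectrum of $\Phi_N$, so it can be undone. The result is the exact formula
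\[
P(\bx)=\int_{\RR^q}L(\bu)\,g(\bx-\bu/N)\,d\bu,
\]
where the integrable function $L$ depends neither on $N$ nor on the data. Since the cubes are disjoint, the norm of $g$ is determined by the largest coefficient, and there is no sum over the points left to estimate. The fourth step becomes one evaluation of this integral.

The ingredients have a history. Spreading point masses over short intervals and dividing by the transform of the interval is the idea behind Gallagher's mean square lemma \cite[Lemma~1]{Gallagher} (see also \cite{CL}). Donoho and Logan \cite{DL} undo a convolution of this kind to obtain concentration inequalities for band-limited functions; see \cite{HL} for several variables. Testing at the largest coefficient is the classical argument for diagonal dominance, and the final passage from stability to the error bound is as in \cite{MP}. Our contribution is to obtain both the solvability of the interpolation problem and the uniform bound on its solution from the one formula above.

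Section~\ref{back} contains the notation and some background. The theorems are stated in Section~\ref{shallow}, and a consequence for deep networks in Section~\ref{deep}. All proofs are in Section~\ref{proofs}; the complete proof of the main theorem consists of Sections~\ref{prelim} and~\ref{mainproof}.

\section{Background}\label{back}

\subsection{Notation}

We keep the setting of \cite{MP}. Functions on $\TT^q=\RR^q/(2\pi\ZZ)^q$, $q\ge1$, are identified with periodic functions on $\RR^q$, and may take complex values. We write $|\bu|$ for the maximum norm of $\bu\in\RR^q$, $|\bu|_2$ for its Euclidean norm, and $\dist(\bx,\by)=\min_{\bn\in\ZZ^q}|\bx-\by-2\pi\bn|$. The supremum norm of a function is $\|\cdot\|$, the norm of $L^1(\RR^q)$ is $\|\cdot\|_1$, and $C^*=C^*(\TT^q)$ is the space of continuous functions on $\TT^q$. For real $N>0$, put
\[
\HH_N^q=\operatorname{span}\{e^{i\bk\cdot\bx}:\bk\in\ZZ^q,\ |\bk|_2<N\},\qquad
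E_N(f)=\inf_{T\in\HH_N^q}\|f-T\|.
\]

Fix an even $C^\infty$ function $h:\RR\to[0,1]$ that equals $1$ on $[-1/2,1/2]$ and vanishes outside $(-1,1)$. Since $h$ is constant near $0$, the function $H(\bt)=h(|\bt|_2)$ belongs to $C_c^\infty(\RR^q)$. With $\hat f(\bk)=(2\pi)^{-q}\int_{\TT^q}f(\bx)e^{-i\bk\cdot\bx}d\bx$, let
\[
\Phi_N(\bx)=\sum_{\bk\in\ZZ^q}H(\bk/N)e^{i\bk\cdot\bx},\qquad
\sigma_N(f)(\bx)=\sum_{\bk\in\ZZ^q}H(\bk/N)\hat f(\bk)e^{i\bk\cdot\bx}.
\]
Both belong to $\HH_N^q$, and $\sigma_N(T)=T$ for $T\in\HH_{N/2}^q$.

The training data consist of a set $\CC=\{\bx_1,\dots,\bx_M\}$ of distinct points of $\TT^q$ and values $y_1,\dots,y_M$. The noise level relative to the target function $f$ and the minimal separation are
\[
\epsilon=\max_j|y_j-f(\bx_j)|,\qquad \eta(\CC)=\min_{j\ne\ell}\dist(\bx_j,\bx_\ell).
\]
For a single point we set $\eta(\CC)=\pi$, so that $\eta(\CC)\le\pi$ in all cases.

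\medskip
\noindent\textbf{The constant convention.} The letter $c$ stands for a positive constant that may change from one occurrence to the next. It depends only on $q$, $h$, and any arguments displayed.

\subsection{Interpolatory approximation}

Interpolating polynomials of minimal degree need not converge to a continuous target. Erd\H{o}s \cite{Erdos} and Szabados \cite{Szabados} showed in one variable that a larger degree restores convergence. Mhaskar, Narcowich, Sivakumar, and Ward \cite{MNSW} used duality to obtain near best interpolating approximants in general settings, with a degree governed by the minimal separation. Their results assert the existence of some good interpolant. The theorem of \cite{MP} concerns one prescribed linear operator, for every filter $h$ as above, and this is the statement we prove.

\section{Shallow networks}\label{shallow}

A trigonometric polynomial may be viewed as a shallow network with the activation function $\cos$. The network of \cite{MP} is
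\begin{equation}\label{Tdef}
T_N^\#(\bx)=\sigma_N(f)(\bx)+\sum_{j=1}^Ma_j\Phi_N(\bx-\bx_j),
\end{equation}
where the coefficients solve
\begin{equation}\label{system}
\sum_{j=1}^Ma_j\Phi_N(\bx_\ell-\bx_j)=y_\ell-\sigma_N(f)(\bx_\ell),\qquad \ell=1,\dots,M.
\end{equation}
The main theorem is the following.

\begin{theorem}[{\cite[Theorem~3.1]{MP}}]\label{main}
There is a constant $B=B(q,h)>0$ such that, whenever $f\in C^*$ and $N\ge B/\eta(\CC)$, the system \eqref{system} has exactly one solution. The resulting $T_N^\#\in\HH_N^q$ has zero training error,
\begin{equation}\label{train}
T_N^\#(\bx_j)=y_j,\qquad j=1,\dots,M,
\end{equation}
and its generalization error satisfies
\begin{equation}\label{gen}
\|f-T_N^\#\|\le c\{\epsilon+E_{N/2}(f)\}.
\end{equation}
\end{theorem}

Since $\Phi_N$ is real, $T_N^\#$ is real when $f$ and the $y_j$ are. The remaining results are supplements and play no part in the proof of Theorem~\ref{main}.

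For an activation function $\phi\in C^*(\TT)$ with $\hat\phi(1)\ne0$ and an integer $m\ge1$, a trigonometric polynomial $T$ is converted into the network
\[
\GG_m(T)(\bx)=\frac1{(2m+1)\hat\phi(1)}\sum_{r=0}^{2m}e^{it_r}\sum_{\bk}\hat T(\bk)\,\phi(\bk\cdot\bx-t_r),\qquad t_r=\frac{2\pi r}{2m+1}.
\]
This construction originates in \cite{MM}.

\begin{theorem}[{\cite[Theorem~3.2]{MP}}]\label{net}
There is a constant $\alpha^*=\alpha^*(q,h)>0$ for which the following holds. Let $f\in C^*$, $N\ge B/\eta(\CC)$, and suppose that $\Psi=\GG_m(\Phi_N)$ satisfies $\|\Phi_N-\Psi\|\le\alpha^*$. Then for exactly one choice of the coefficients, the network
\[
\GG^\#(\bx)=\GG_m(\sigma_N(f))(\bx)+\sum_{j=1}^Ma_j\Psi(\bx-\bx_j)
\]
takes the value $y_j$ at each $\bx_j$. For this choice,
\[
\|f-\GG^\#\|\le c(\phi)\{\epsilon+E_{N/2}(f)+N^{q/2}E_m(\phi)\|f\|\}.
\]
\end{theorem}

Both constructions use Fourier coefficients of $f$. A scheme that uses only the training data, also from \cite{MP}, is to minimize
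\[
R_N(T)=\max_j|y_j-T(\bx_j)|+\frac1N\|T\|_{W^*},\qquad\text{where } \|T\|_{W^*}=\sum_{r=1}^q\|D_rT\|
\]
and $D_r$ is the partial derivative in the $r$-th variable.

\begin{theorem}\label{reg}
Let $f\in C^*$ be continuously differentiable, let $N>0$ be arbitrary, and let $T^*$ minimize $R_N$ over $\HH_N^q$. Then
\begin{equation}\label{regtrain}
\max_j|y_j-T^*(\bx_j)|\le R_N(T^*)\le c\{\epsilon+N^{-1}\|f\|_{W^*}\}.
\end{equation}
For $\bx\in\TT^q$ and $\delta=\min_j\dist(\bx,\bx_j)$,
\begin{equation}\label{reggen}
|f(\bx)-T^*(\bx)|\le c(1+N\delta)\{\epsilon+N^{-1}\|f\|_{W^*}\}.
\end{equation}
\end{theorem}

\begin{rem}
In \cite[Theorem~3.3]{MP}, these estimates are derived for $N\ge B/\eta(\CC)$ from Theorem~\ref{main} and the Czipszer--Freud theorem on simultaneous approximation. Our proof needs neither of these results, nor the restriction on $N$.
\end{rem}

\section{Deep networks}\label{deep}

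Mhaskar and Poggio pass to deep networks by applying Theorem~\ref{main} at each node of a graph. We record this consequence for completeness; the deduction is theirs.

Let $\mathcal G$ be a finite directed acyclic graph with one sink $v^*$. Each node $v$ evaluates a real function $f_v\in C^*(\TT^{d(v)})$. A source reads $d(v)$ coordinates of the input $\bx$, and any other node reads the outputs of its $d(v)$ children. Let $\bz_v(\bx)\in\TT^{d(v)}$ be the vector read by $v$, let $\CC_v=\bz_v(\CC)$, and let $f(\bx)=f_{v^*}(\bz_{v^*}(\bx))$ be the target function.

\begin{cor}[{cf.\ \cite[Theorem~4.1]{MP}}]\label{deepcor}
Let $f_v$ be Lipschitz with constant $\lambda$ at each node that is not a source. Suppose that $N_v\ge B(d(v),h)/\eta(\CC_v)$ at every node, and that the $y_j$ are real, with $y_j=y_\ell$ whenever $\bz_{v^*}(\bx_j)=\bz_{v^*}(\bx_\ell)$. Then there are $T_v\in\HH_{N_v}^{d(v)}$ whose composition $F$ along $\mathcal G$ satisfies $F(\bx_j)=y_j$ for all $j$, and
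\[
\|f-F\|+\sum_v\|f_v-T_v\|\le c(\mathcal G,\lambda)\Big\{\epsilon+\sum_vE_{N_v/2}(f_v)\Big\}.
\]
\end{cor}

\begin{rem}
The degree condition at the sources and the consistency of the $y_j$ are tacit in \cite{MP}. They are what allows Theorem~\ref{main} to be applied at the sources and at the sink. We do not treat the regularization scheme for deep networks in \cite[Theorem~4.2]{MP}.
\end{rem}

\section{Proofs}\label{proofs}

\subsection{Preliminary results}\label{prelim}

We quote only the Fourier inversion theorem for test functions \cite[Chapter~I]{SW}: if $G\in C_c^\infty(\RR^q)$, then
\[
K_G(\bu)=(2\pi)^{-q}\int_{\RR^q}G(\bt)e^{i\bt\cdot\bu}d\bt
\]
is a Schwartz function, and $\int_{\RR^q} K_G(\bu)e^{-i\bt\cdot\bu}d\bu=G(\bt)$. It gives the classical identity
\begin{equation}\label{conv}
\sum_{\bk\in\ZZ^q}G(\bk/N)\hat g(\bk)e^{i\bk\cdot\bx}=\int_{\RR^q}K_G(\bu)\,g(\bx-\bu/N)\,d\bu
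\end{equation}
for every bounded measurable periodic $g$, every $N>0$, and every $\bx$. Indeed, the right side is periodic, and it is continuous as the convolution of an integrable function with a bounded one. By Fubini's theorem, its $\bk$-th Fourier coefficient is $G(\bk/N)\hat g(\bk)$.

We now fix the constants. Let $Q=[-1,1]^q$ and
\[
s(\bt)=(2\pi)^{-q}\int_Qe^{i\bt\cdot\bu}d\bu=\prod_{r=1}^q\frac{\sin t_r}{\pi t_r}.
\]
This function is smooth and even, and it is positive on $(-\pi,\pi)^q$, which contains the support of $H$. Hence $H/s$, extended by zero, belongs to $C_c^\infty(\RR^q)$. Put $L=K_{H/s}$. By Fubini's theorem,
\[
\gamma:=\int_QL(\bu)\,d\bu=\int_{\RR^q}\frac Hs(\bt)\,s(\bt)\,d\bt=\int_{\RR^q}H(\bt)\,d\bt>0.
\]
Since $L$ is integrable, we may choose $B>2$ with
\begin{equation}\label{Bdef}
\int_{|\bu|\ge B-1}|L(\bu)|\,d\bu\le\gamma/2.
\end{equation}
Note that $L$, $\gamma$, and $B$ depend only on $q$ and $h$.

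\begin{prop}\label{stable}
Let $N\ge B/\eta(\CC)$, let $P$ be given by \eqref{Pdef} with any complex coefficients, and put $A=N^q\max_j|a_j|$. Then
\begin{equation}\label{twosided}
\frac\gamma2A\le\max_j|P(\bx_j)|\le\|P\|\le\|L\|_1A.
\end{equation}
\end{prop}

\begin{proof}
The points $\bx_j+2\pi\bn$, $1\le j\le M$, $\bn\in\ZZ^q$, are at least $B/N>2/N$ apart, so the cubes $\bx_j+2\pi\bn+Q/N$ are disjoint. Let $g$ equal $N^qa_j$ on the cubes with index $j$, and $0$ off all the cubes. Then
\[
\|g\|=A,\qquad \hat g(\bk)=s(\bk/N)\sum_{j=1}^Ma_je^{-i\bk\cdot\bx_j}.
\]
With $G=H/s$, the left side of \eqref{conv} is therefore $P(\bx)$:
\begin{equation}\label{key}
P(\bx)=\int_{\RR^q}L(\bu)\,g(\bx-\bu/N)\,d\bu.
\end{equation}
This gives $\|P\|\le\|L\|_1A$.

Next, choose $\ell$ with $N^q|a_\ell|=A$. The value $g(\bx_\ell-\bu/N)$ is $N^qa_\ell$ for $|\bu|\le1$, is $0$ for $1<|\bu|<B-1$, and has modulus at most $A$ for all $\bu$. Thus \eqref{key} and \eqref{Bdef} give $|P(\bx_\ell)|\ge\gamma A-\gamma A/2$.
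\end{proof}

\subsection{Proof of Theorem~\ref{main}}\label{mainproof}

By the first inequality in \eqref{twosided}, the matrix of the square system \eqref{system} has trivial kernel. So the system has exactly one solution, and \eqref{train} restates its equations. The correction $P=T_N^\#-\sigma_N(f)$ satisfies $|P(\bx_j)|\le\epsilon+\|f-\sigma_N(f)\|$ for every $j$. Hence, by \eqref{twosided},
\begin{equation}\label{finish}
\|f-T_N^\#\|\le\|f-\sigma_N(f)\|+\frac{2\|L\|_1}{\gamma}\big\{\epsilon+\|f-\sigma_N(f)\|\big\}.
\end{equation}
Finally, \eqref{conv} with $G=H$ shows that $\sigma_N$ has norm at most $\|K_H\|_1$ on $C^*$. Since $f-\sigma_N(f)=(f-T)-\sigma_N(f-T)$ for all $T\in\HH_{N/2}^q$, we have
\begin{equation}\label{nearbest}
\|f-\sigma_N(f)\|\le(1+\|K_H\|_1)E_{N/2}(f).
\end{equation}
Substituting this into \eqref{finish} proves \eqref{gen}. \qed

\begin{rem}
No rate of decay was used, only the integrability of $K_H$ and $L$. Moreover, $L=K_H*K_{\chi/s}$ for any $\chi\in C_c^\infty((-\pi,\pi)^q)$ that equals $1$ on $Q$. The same proof therefore gives Theorem~\ref{main} when the smoothness of $h$ is weakened to continuity together with $K_H\in L^1(\RR^q)$.
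\end{rem}

\subsection{Proofs of the other results in Sections~\ref{shallow} and~\ref{deep}}

\begin{proof}[Proof of Theorem~\ref{net}]
As in \cite{MP}, we treat $\Psi$ as a perturbation of $\Phi_N$. Put $\alpha^*=\gamma/(4\pi^q)$. The cubes in the proof of Proposition~\ref{stable} are disjoint, so $M\le(\pi N)^q$. Replacing $\Phi_N$ by $\Psi$ thus changes $P$ by at most $M\alpha^*\max_j|a_j|\le\gamma A/4$, and \eqref{twosided} persists with the constants $\gamma/4$ and $\|L\|_1+\gamma/4$. The argument for \eqref{finish} now gives existence, uniqueness, and
\begin{equation}\label{netfinish}
\|f-\GG^\#\|\le c\{\epsilon+\|f-\GG_m(\sigma_N(f))\|\}.
\end{equation}
For fixed $\theta$, the functional
\[
\psi\mapsto\hat\psi(1)e^{i\theta}-\frac1{2m+1}\sum_{r=0}^{2m}e^{it_r}\psi(\theta-t_r),\qquad t_r=\frac{2\pi r}{2m+1},
\]
has norm at most $2$ on $C^*(\TT)$ and vanishes on $e^{int}$ for $|n|<m$. Its value at $\phi$ is therefore at most $2E_m(\phi)$ in modulus. Taking $\theta=\bk\cdot\bx$, and then using the Schwarz and Bessel inequalities and $N>2/\pi$, we obtain
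\[
\|\sigma_N(f)-\GG_m(\sigma_N(f))\|\le\frac{2E_m(\phi)}{|\hat\phi(1)|}\sum_{|\bk|_2<N}|\hat f(\bk)|\le c(\phi)N^{q/2}E_m(\phi)\|f\|.
\]
Combining this with \eqref{nearbest} and \eqref{netfinish} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{reg}]
A minimizer exists because $R_N$ is continuous and coercive on $\HH_N^q$. We compare it with $\sigma_N(f)$. Every continuously differentiable periodic $g$ satisfies
\begin{equation}\label{mvt}
|g(\bx)-g(\by)|\le\dist(\bx,\by)\|g\|_{W^*}.
\end{equation}
Since $\int K_H=H(\mathbf 0)=1$ and $\sigma_N$ commutes with each $D_r$, the identity \eqref{conv} gives
\[
\|f-\sigma_N(f)\|\le\frac{\|f\|_{W^*}}N\int_{\RR^q}|\bu|\,|K_H(\bu)|\,d\bu,\qquad
\|\sigma_N(f)\|_{W^*}\le\|K_H\|_1\|f\|_{W^*}.
\]
Now \eqref{regtrain} follows from $R_N(T^*)\le R_N(\sigma_N(f))$. Applying \eqref{mvt} to $f-T^*$ at $\bx$ and a nearest training point, we get
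\[
|f(\bx)-T^*(\bx)|\le\epsilon+R_N(T^*)+\delta\{\|f\|_{W^*}+NR_N(T^*)\}.
\]
Together with \eqref{regtrain}, this proves \eqref{reggen}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{deepcor}]
Let $T_v$ be the polynomial of Theorem~\ref{main} for the target $f_v$ and the points $\CC_v$, using the exact values of $f_v$ if $v\ne v^*$ and the values $y_j$ if $v=v^*$. Adding the estimates \eqref{gen} gives the bound on $\sum_v\|f_v-T_v\|$. By induction from the sources, on the input $\bx_j$ each node of the new network reads $\bz_v(\bx_j)$. Hence $F(\bx_j)=y_j$. If $e_v$ is the uniform distance between the outputs of $v$ in the two networks, then
\[
e_v\le\|f_v-T_v\|+\lambda\sum_{u\text{ child of }v}e_u.
\]
A second induction gives $\|f-F\|=e_{v^*}\le c(\mathcal G,\lambda)\sum_v\|f_v-T_v\|$.
\end{proof}

\section{Conclusions and open problems}

The theorem of Mhaskar and Poggio follows from writing the correction term as a smoothed step function. The norm of the smoothing kernel controls the generalization error, and its tail determines a degree that suffices for zero training error.

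Two questions remain. First, we have made no attempt to optimize $B$, and it would be useful to know how slowly it can grow with $q$ for a well chosen filter. Second, the division by $s$ relies on translation invariance. We do not know a substitute for \eqref{key} on general manifolds, where localized kernel estimates such as those of \cite{Eignet} are available.

\end{document}
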